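# Learning a Robust Predictor Under Latent Shift at the Cost of One Two-Sample Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Under latent shift with imperfect proxies, a cross-domain rank condition places the target proxy distribution in the linear span of the source proxy distributions. Exploiting this requires costly proxy queries. We bound how many are needed, for every proxy space and every class of bridge functions. With $S$ sources, the right signed combination can be *found* at the cost of *checking* one candidate by a two-sample test with error probability $e^{-S}$, up to logarithmic factors. The reduction uses the test as a black box, needs no labels, and certifies its own output. Conversely, any selection procedure yields a test of comparable cost whose false-alarm probability is $e^{-\Omega(S)}$.

For $\alpha$-Hölder bridges on a $D$-dimensional proxy, we determine the minimax budget up to logarithmic factors. Accuracy $\varepsilon$ at one covariate value takes
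$$S(R/\varepsilon)^2+S^{1/3}(R/\varepsilon)^{2D/(3\alpha)}$$
proxy queries and $(R/\varepsilon)^2$ source labels, where $R$ bounds the $\ell_1$ norm of the combination. This can be far below the cost of estimating a single proxy distribution, and passive designs can need polynomially more.

## 1 Introduction

When a latent confounder $U$ shifts across domains, a proxy $W$ can be used to carry a predictor from the sources to the target (Alabdulmohsin et al., 2023; Tsai et al., 2024). Rahiminasab et al. (2026) study imperfect proxies, which resolve $U$ only up to latent equivalent classes (LECs). They replace completeness by a rank condition on how the environments mix these classes. Since proxies are expensive, they also propose an active learner, PQAL, that decides which environments to query.

Their guarantee for PQAL counts selected environments and concerns population embeddings. It does not say how many queries give a prescribed accuracy, or whether active selection reduces that number.

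The direct approach estimates every proxy distribution and then solves for the combination. Its cost is $S$ times that of distribution learning. Testing a proposed combination is often much cheaper than learning. However, there are exponentially many candidates, each needs different samples, and a rejection does not indicate what to try next. We show that testing is nevertheless enough.

- **Selection reduces to testing:** Any two-sample test for the bridge class can be turned into an active learner with nearly the same sample size (Theorem 1). The weights may be negative, as the rank condition requires, and the number of LECs plays no role. Theorem 2 gives a converse for every class.
- **Minimax budgets for continuous proxies:** For smooth bridges, we determine the numbers of proxy queries and labels needed to learn the whole target predictor (Theorem 3). The proxy lower bound holds even when source labels are free.
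- **A provable benefit of active selection:** Every passive design needs polynomially more queries when the proxy dimension and the pool are large (Theorem 4).

## 2 Problem formulation

Environments are indexed by $Z\in\{1,\dots,S+1\}$, and $S+1$ is the target. Each unit has covariates $X$, a proxy $W$ in a measurable space $\mathcal W$, and an outcome $Y\in[-1,1]$. For a covariate value $x$, write
$$P_z=P(W\mid x,z),\qquad Q=P(W\mid x,S+1),$$
$$\theta_z=\mathbb E[Y\mid x,z],\qquad f(x)=\mathbb E[Y\mid x,S+1].$$
For $\gamma\in\mathbb R^S$, put $P_\gamma=\sum_z\gamma_zP_z$. The learner knows a number $R\ge1$ and a class $\mathcal H$ of bounded functions on $\mathcal W$.

**Assumption 1 (Span).** For each $x$ there is $\gamma$ with $Q=P_\gamma$ and $\|\gamma\|_1\le R$.

**Assumption 2 (Bridge).** For each $x$ there is $h\in\mathcal H$ with $\theta_z=\int h\,dP_z$ for all $z\le S$, and $f(x)=\int h\,dQ$.

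Both $\gamma$ and $h$ may depend on $x$. Comparing total masses gives $\sum_z\gamma_z=1$.

**Remark 1 (Relation to LECs).** Lemma 1 of Rahiminasab et al. (2026) writes each proxy distribution as a mixture over LECs. Under their rank condition, the source weight vectors span the target weight vector. This gives Assumption 1, with $R$ measuring the conditioning.

Assumption 2 holds, for example, when $\mathbb E[Y\mid x,U]=\mathbb E[h(W)\mid U]$. Its target equation does not follow from the rank condition, because a shift inside an LEC can move $Y$ without moving $W$.

**Problem:** Estimate $f$ without target labels, using as few proxy queries and source labels as possible.

**Learning setup:** At each step the learner chooses a design $(x,z)$ and receives a fresh unit. It may query the proxy and, if $z\le S$, the label. Budgets are hard limits. An *active* learner chooses designs using earlier answers. A *passive* learner fixes its list of designs in advance.

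## 3 Notation and Background

**Notation:** For finite signed measures, let $d_{\mathcal H}(P,P')=\sup_{h\in\mathcal H}|\int h\,d(P-P')|$. We write $\mathrm{TV}$ for total variation distance, $[n]=\{1,\dots,n\}$, and $\mathbf e_z$ for a coordinate vector. Logarithms are natural, and $\log_+=\max(\log,0)$.

### 3.1 Two-sample testing

A *signed point* is $\omega=(\sigma,w)\in\{\pm1\}\times\mathcal W$. A *balanced law* $L$ draws $\sigma$ uniformly and then draws $w\sim L^\sigma$. It is *null* if $L^+=L^-$, and *$\rho$-far* if $d_{\mathcal H}(L^+,L^-)>\rho$.

**Definition 1 (Test).** An $(n,s,\rho)$-test is a measurable acceptance probability $\mathrm{acc}(\omega_1,\dots,\omega_n)\in[0,1]$. On i.i.d. samples, its mean is at least $1-e^{-s}$ under every null law and at most $e^{-s}$ under every $\rho$-far law.

**Fact 1 (Diakonikolas et al., 2021, Theorem 1.2).** On an alphabet of size $d$, equality can be tested against $\mathrm{TV}\ge\delta$, with both errors at most $e^{-s}$, from
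$$O\big(s\delta^{-2}+\sqrt{sd}\,\delta^{-2}+s^{1/3}d^{2/3}\delta^{-4/3}\big)$$
samples.

By Hoeffding's inequality, random signs in place of fixed sample sizes change only the constant.

### 3.2 Likelihood-free hypothesis testing

In this problem one receives $n$ samples from each of two unknown laws $P,P'$ on $[d]$ with $\mathrm{TV}(P,P')\ge\delta$. One also receives $m$ samples from a law $P''\in\{P,P'\}$. The task is to decide which it is, with error probability at most $1/3$.

**Fact 2 (Gerber and Polyanskiy, 2024; see Gerber et al., 2023, Table 2).** There are constants $\delta_0,c_0,d_0>0$ such that, for $\delta=\delta_0$ and $d\ge d_0$, solving this problem requires $mn^2\ge c_0d^2$ and $n^2\ge c_0d$.

## 4 Query complexity of the predictor

### 4.1 Arbitrary bridge classes

Fix $x$. The first theorem concerns Test-Driven Active Selection (TDAS), which is defined in Section 5.

**Theorem 1 (Selection reduces to testing).** Let $n\ge2S$ and $\Lambda=2S\log(e(1+n/S))$. Suppose an $(n,s,\rho)$-test exists with $s\ge100\Lambda$. TDAS makes at most $100\,n\log(4S)$ proxy queries and no label queries. It either reports failure or returns $\hat\gamma$ with $\sum_z\hat\gamma_z=1$ and $\|\hat\gamma\|_1\le5R$. Moreover:

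1. For arbitrary $P_1,\dots,P_S,Q$, the probability that it returns $\hat\gamma$ with $d_{\mathcal H}(P_{\hat\gamma},Q)>4R\rho$ is at most $e^{-10S}$.
2. Under Assumption 1, it returns $\hat\gamma$ with $d_{\mathcal H}(P_{\hat\gamma},Q)\le4R\rho$ with probability at least $0.94$.
3. Under Assumptions 1 and 2, a further $m$ source labels give an estimate satisfying
$$|\hat f(x)-f(x)|\le4R\rho+25R/\sqrt m$$
with probability at least $0.9$.

*Proof sketch.* Evidence against the current combination yields a profitable bet on the sign of one fresh sample. Every such bet is fair under the true combination, so a bandit update bounds the total profit. The same update bounds the number of stored samples. Appendix A.3 gives the proof.

Part 1 means that the rank condition need not be verified in advance. It is used only to ensure that an answer is returned.

**Theorem 2 (Testing reduces to selection).** Let $S\ge20$. Suppose a procedure makes at most $T$ proxy queries and no label queries, and returns only weights with sum one and $\ell_1$ norm at most $5$. Suppose it achieves $d_{\mathcal H}(P_{\hat\gamma},Q)\le\rho$ with probability at least $0.9$ whenever Assumption 1 holds with $R=1$.

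Then some test uses $21T$ samples from each of two laws $P,P'$ and rejects

- with probability at most $e^{-S/200}$ if $P=P'$;
- with probability at least $5/9$ if $d_{\mathcal H}(P,P')>2\rho$.

*Proof.* See Appendix A.4.

### 4.2 Smooth bridges

Let $\mathcal W=[0,1]^D$, $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$. Take $\mathcal H$ to be the unit Hölder ball: partial derivatives of order at most $\ell$ are bounded by one, and those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant one.

Let $x\in[0,1]^p$ and assume $|f(x)-f(x')|\le\|x-x'\|^\beta$ for some $\beta\in(0,1]$. The case $p=0$ is a single covariate value. A learner is *$\varepsilon$-accurate* if $\|\hat f-f\|_\infty\le\varepsilon$ with probability at least $0.9$ on every such instance satisfying Assumptions 1 and 2.

Below, $S\ge5$, $\varepsilon\le\varepsilon_0$ and $a=R/\varepsilon$. All constants, including $\varepsilon_0>0$, depend only on $\alpha,\beta,D,p$. The notation $\tilde O$ hides powers of $\log(Sa)$.

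**Theorem 3 (Minimax budgets).** Put
$$T^\star=\varepsilon^{-p/\beta}\big(Sa^2+S^{1/3}a^{2D/(3\alpha)}\big),\qquad m^\star=\varepsilon^{-p/\beta}a^2 .$$
Some $\varepsilon$-accurate active learner uses $\tilde O(T^\star)$ proxy queries and $\tilde O(m^\star)$ labels. Every $\varepsilon$-accurate learner needs $\Omega(T^\star)$ proxy queries, whatever its label budget. It also needs $\Omega(m^\star)$ labels, whatever its proxy budget.

*Proof sketch.* The upper bound applies Theorem 1 to a multiscale test. The lower bound hides one useful environment among two groups of decoys, so that labels cannot locate it. Appendices A.5 and A.6 give the proof.

**Theorem 4 (Passive designs).** Every $\varepsilon$-accurate passive learner needs
$$\Omega\Big(\varepsilon^{-p/\beta}\big(Sa^2+Sa^{D/(2\alpha)}+S^{2/3}a^{2D/(3\alpha)}\big)\Big)$$
proxy queries, whatever its label budget.

*Proof.* See Appendix A.7.

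**Remark 2 (Size of the gains).** The proxy dimension does not affect the active exponent when $\alpha\ge D/3$, or more generally when $S\ge a^{D/\alpha-3}$. By comparison, estimating one distribution in $d_{\mathcal H}$ to accuracy $1/a$ takes about $a^{\max(2,D/\alpha)}$ samples (Singh et al., 2018).

For example, take $\alpha=R=1$, $D=12$, $p=0$ and $S=\varepsilon^{-6}$.

| Task | Proxy queries, up to logarithms |
|---|---|
| Estimate all proxy distributions | $\varepsilon^{-18}$ |
| Estimate one proxy distribution | $\varepsilon^{-12}$ |
| Predict with a passive design | at least $\varepsilon^{-12}$ |
| Predict with the best active design | $\varepsilon^{-10}$ |

## 5 Test-Driven Active Selection (TDAS)

### 5.1 From signed weights to arms

There are $K=2S$ arms $k=(z,\xi)$, with $z\in[S]$ and $\xi=\pm1$. Let $Q_R=(1-\frac1{2R})P_1+\frac1{2R}Q$. Each arm has a balanced law:
$$L^+_{(z,+)}=\tfrac12(P_z+P_1),\qquad L^-_{(z,+)}=\tfrac12(P_1+Q_R),$$
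$$L^+_{(z,-)}=P_1,\qquad L^-_{(z,-)}=\tfrac12(P_z+Q_R).$$
One sample from an arm costs one proxy query.

Put $\gamma^k=\mathbf e_1+2R\xi(\mathbf e_z-\mathbf e_1)$. For a probability vector $\lambda$ on the arms, let $L_\lambda=\sum_k\lambda_kL_k$ and $\gamma(\lambda)=\sum_k\lambda_k\gamma^k$. Then $\gamma(\lambda)$ sums to one, and
$$L_\lambda^+-L_\lambda^-=\frac{P_{\gamma(\lambda)}-Q}{4R},\qquad\|\gamma(\lambda)\|_1\le5R.\tag{1}$$

Given $\gamma$ from Assumption 1, define the probability vector
$$u_{(z,\xi)}=\frac{\max(\xi\gamma_z,0)}{2R}+\frac1K\Big(1-\frac{\|\gamma\|_1}{2R}\Big).\tag{2}$$
It satisfies $u_k\ge1/(2K)$ and $\gamma(u)=\gamma$. In particular, $L_u$ is null.

### 5.2 From a test to a bet

Let $\varphi=\exp(-s\cdot\mathrm{acc})$. For $0\le j\le n$, let $A_j(\omega_1,\dots,\omega_n)$ be the average of $\varphi$ over all values of the signs $\sigma_{j+1},\dots,\sigma_n$. Put $r_j=A_j/A_{j-1}$.

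For a data set $\mathcal D=(\omega_1,\dots,\omega_{2n})$ and an injection $\pi:[n]\to[2n]$, write $\omega_\pi=(\omega_{\pi(1)},\dots,\omega_{\pi(n)})$. The *evidence* in $\mathcal D$ is
$$G(\mathcal D)=\operatorname{avg}_\pi\log\frac{A_n(\omega_\pi)}{A_0(\omega_\pi)}.$$

To draw a *bet* from $\mathcal D$, choose $j\in[n]$ and $\pi$ uniformly. Let $r(\omega)$ be the value of $r_j$ on $\omega_\pi$ with its $j$th entry replaced by $\omega$. The bet is $b(\omega)=(3+r(\omega))/4$. Its *edge* under $L$ is
$$g(\mathcal D,L)=\operatorname{avg}_{j,\pi}\ \mathbb E_{\omega\sim L}\log b(\omega).$$
Neither $G$ nor $g$ depends on the order of $\mathcal D$.

**Lemma 1 (Bets).** Every bet takes values in $[3/4,5/4]$ and has mean one under every null law. If $\mathcal D$ is i.i.d. from a balanced law $L$, then:

1. If $L$ is $\rho$-far, $\Pr[G(\mathcal D)<s/4]\le6e^{-s/2}$.
2. $\Pr[G(\mathcal D)\ge s/4\text{ and }g(\mathcal D,L)<s/(32n)]\le e^{-s/16}$.

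### 5.3 Weight update and sample selection

The learner keeps weights $\lambda$ and their running maxima $M$. Suppose arm $k$ is sampled and the bet takes the value $b$. Set $\tilde\lambda_k=\lambda_k/b$, and $\tilde\lambda_i=\lambda_i$ for $i\ne k$. Define the next state by
$$\frac1{\lambda_i'}-K\log_+\frac{\lambda_i'}{M_i}=\frac1{\tilde\lambda_i}+\mu,\qquad M_i'=\max(M_i,\lambda_i'),\tag{3}$$
where $\mu\in\mathbb R$ makes $\sum_i\lambda'_i=1$. The left side of the first equation decreases continuously and strictly from $+\infty$ to $-\infty$ on $(0,\infty)$. Hence $\mu$ and $\lambda'$ exist and are unique.

The $\log_+$ term resists raising a weight above its previous maximum, which is the move that requires more stored samples.

**Lemma 2 (Potential).** For a positive probability vector $u$, let
$$\Psi(\lambda,M)=\sum_i\Big(\frac{u_i}{\lambda_i}-1-\log\frac{u_i}{\lambda_i}\Big)+K\sum_i\Big(u_i\log\frac{u_i}{M_i}-u_i+M_i\Big).$$
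Then $\Psi\ge\max\{0,K(\|M\|_1/2-1)\}$, and
$$\Psi(\lambda',M')-\Psi(\lambda,M)\le\frac{u_k}{\lambda_k}(b-1)-\log b .$$

**Algorithm 1 (TDAS).** Start with $\lambda_k=M_k=1/K$ and an empty list of stored samples for each arm. Repeat the following steps, reporting failure if a query would exceed the budget.

1. Round each $n\lambda_k$ up or down to an integer $c_k$, so that $\sum_kc_k=n$.
2. Extend list $k$, if needed, to length $2c_k$. Let $\mathcal D(c)$ consist of the first $2c_k$ entries of each list.
3. If $G(\mathcal D(c))<s/4$, return $\hat\gamma=\gamma(c/n)$.
4. Otherwise draw a bet $b$ from $\mathcal D(c)$. Independently draw $k\sim\lambda$ and a fresh $\omega\sim L_k$, which is not stored. Apply (3) with the value $b(\omega)$.

## 6 Related work

**Proxy methods under latent shift:** Our setting and the question of budgeted selection come from Rahiminasab et al. (2026). Tsai et al. (2024) develop the multi-domain bridge approach. Iglesias-Alonso et al. (2025) transfer causal effects across domains using proxies.

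**Sampling from several sources:** Multi-distribution learning attains budgets of order $(S+v)/\varepsilon^2$, up to logarithms, where $v$ is a log-cardinality or VC dimension (Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). These bounds pay for learning the class, whereas Theorem 1 pays only for testing it. Storing samples in proportion to running maximum weights is due to Zhang et al., who bound the sum of these maxima polylogarithmically for a Hedge algorithm. Faw et al. (2020) and Dibaei Nia and Farnia (2026) search over convex mixtures for specific objectives.

**Distribution testing:** The closest testing result is that of Aliakbarpour et al. (2019), who test whether a discrete distribution is a convex mixture of two others from samples. The exponent $2D/3$ for testing two distributions in earth mover's distance appears in Do Ba et al. (2011), whose multiscale idea we use. Gerber et al. (2023) build near-optimal tests from classifiers for particular families. Lemma 1 goes in the opposite direction, for any test.

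**Techniques:** Lemma 1 combines the hybrid argument (Yao, 1982), testing by betting (Shekhar and Ramdas, 2024), and the averaging argument of Hoeffding (1963). Without its $\log_+$ term, (3) is log-barrier mirror descent (see Wei and Luo, 2018). The added term was suggested by the pathwise form of Doob's maximal inequality (Acciaio et al., 2013).

## 7 Discussion

- **The two notions of testing differ.** Theorem 1 needs both errors to be exponentially small, while Theorem 2 gives constant power. We do not claim that these costs agree for every class. Theorem 3 has its own matching lower bound.
- **Computation is not bounded.** The averages in Section 5.2 have exponentially many terms. The results concern queries.
- **Designs can be repeated.** We assume fresh units are available at a chosen $(x,z)$. A finite pool only approximates this access.
- **Proxy laws are unrestricted.** Density assumptions could lower the exponents. We also have not shown that the passive bound is attained.

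## 8 Conclusion

The cross-domain rank condition can be exploited without estimating the LECs, the bridge, or any proxy distribution. A high-confidence two-sample test for the bridge class is sufficient. For smooth bridges, the resulting learner is minimax optimal up to logarithms and can outperform every passive design by a polynomial factor.

## A Proof of theorems

### A.1 Proof of Lemma 1

Averaging $A_j$ over $\sigma_j$ gives $A_{j-1}$. Hence $r>0$ and $r(+,w)+r(-,w)=2$ for every $w$. This gives the range of $b$. Under a null law, $\sigma$ is uniform and independent of $w$, so $\mathbb Eb=1$.

**Part 1.** The mean of $A_0(\omega_\pi)$ equals the mean of $\varphi$ under the null law with proxy distribution $(L^++L^-)/2$. By convexity, $\varphi\le(1-\mathrm{acc})+e^{-s}\mathrm{acc}$, so this mean is at most $2e^{-s}$. Jensen's and Markov's inequalities give
$$\Pr[\operatorname{avg}_\pi\log A_0>-s/2]\le\Pr[\operatorname{avg}_\pi A_0>e^{-s/2}]\le2e^{-s/2}.$$
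Also, $\log A_n=-s\cdot\mathrm{acc}$, and $\Pr[\operatorname{avg}_\pi\mathrm{acc}>1/4]\le4e^{-s}$ because $L$ is far. Outside these two events, $G\ge s/2-s/4$.

**Part 2.** Fix $j$ and the restriction $\pi'$ of $\pi$ to $[n]\setminus\{j\}$. The function $r$ depends only on the $n-1$ points selected by $\pi'$. The other $n+1$ points are independent of it. Therefore
$$V_{j,\pi'}=\sum_{i\notin\operatorname{im}\pi'}\log\frac{\sqrt{r(\omega_i)}}{\mathbb E_L\sqrt r}$$
satisfies $\mathbb Ee^{V_{j,\pi'}}=1$. By Jensen's inequality, its average $\bar V$ over $(j,\pi')$ satisfies $\mathbb Ee^{\bar V}\le1$. Thus $\Pr[\bar V>s/16]\le e^{-s/16}$.

Given $\pi'$, the index $\pi(j)$ is uniform on the remaining $n+1$ indices. Since $\prod_jr_j=A_n/A_0$,
$$\bar V=(n+1)\Big(\frac G{2n}-\operatorname{avg}_{j,\pi'}\log\mathbb E_L\sqrt r\Big).$$
If $G\ge s/4$ and $\bar V\le s/16$, the last average is at least $s/(16n)$.

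Finally, put $y=(\sqrt r-1)/2$. Since $|y|\le1$, we have $e^y\le1+y+y^2=b$. Hence
$$\mathbb E_L\log b\ge\tfrac12(\mathbb E_L\sqrt r-1)\ge\tfrac12\log\mathbb E_L\sqrt r .$$
Averaging gives $g\ge s/(32n)$. ∎

### A.2 Proof of Lemma 2

Every summand of $\Psi$ is nonnegative. By the log-sum inequality, the second sum is at least $\|M\|_1-1-\log\|M\|_1\ge\|M\|_1/2-1$.

Passing from $\lambda$ to $\tilde\lambda$ changes the first sum by exactly $(u_k/\lambda_k)(b-1)-\log b$. It remains to show that (3) does not increase $\Psi$.

Put $\nu_i=K\log(M_i'/M_i)\ge0$. Then $1/\lambda_i'=1/\tilde\lambda_i+\mu+\nu_i$, and $\lambda_i'=M_i'$ whenever $\nu_i>0$. The first sum changes by
$$\begin{aligned}\sum_i\Big[u_i(\mu+\nu_i)+\log\big(1-(\mu+\nu_i)\lambda_i'\big)\Big]&\le\sum_i(\mu+\nu_i)(u_i-\lambda_i')\\&=\sum_i\nu_i(u_i-M_i').\end{aligned}$$
The second term of $\Psi$ changes by
$$\sum_i\big[-u_i\nu_i+KM_i'(1-e^{-\nu_i/K})\big]\le\sum_i\nu_i(M_i'-u_i).$$
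The two bounds cancel. ∎

### A.3 Proof of Theorem 1

**A uniform event.** Regard each stored list as a prefix of an infinite i.i.d. sequence drawn in advance. The number of nonnegative integer vectors of length $K$ with sum at most $2n$ is $\binom{2n+K}{K}\le e^\Lambda$.

Fix $c$ with sum $n$. Draw $2n$ points from $L_{c/n}$ by first drawing their arms. The most likely vector of arm counts is $2c$ (Cover and Thomas, 2006, Section 11.1), so it has probability at least $e^{-\Lambda}$. Conditional on these counts, the sample has the law of $\mathcal D(c)$ up to order.

Lemma 1 therefore applies to $\mathcal D(c)$, with its error bounds multiplied by $e^\Lambda$. By a union bound, there is an event $\mathcal E$, determined by the lists, on which the following hold for every $c$:

- **(a)** If $L_{c/n}$ is $\rho$-far, then $G(\mathcal D(c))\ge s/4$.
- **(b)** If $G(\mathcal D(c))\ge s/4$, then $g(\mathcal D(c),L_{c/n})\ge s/(32n)$.

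Since $s\ge100\Lambda$ and $\Lambda\ge4S$,
$$\Pr[\mathcal E^c]\le e^{2\Lambda}(6e^{-s/2}+e^{-s/16})\le7e^{-4\Lambda}\le e^{-10S}.$$

**Part 1.** On $\mathcal E$, property (a) shows that the algorithm returns only when $L_{c/n}$ is not $\rho$-far. Equation (1) gives the claim.

**Part 2.** Condition on lists in $\mathcal E$, and run the algorithm without a budget. Take $u$ from (2), and let $\Psi_t$ be the potential at the start of round $t$. Then
$$\Psi_1\le K\log2+K\log K=K\log(2K).$$

Consider a round that does not stop. We have $\|\lambda-c/n\|_1\le K/n$, $|\log b|\le1/3$ and $s\ge100K$. By (b), conditionally on the past,
$$\mathbb E\log b(\omega)\ge\frac s{32n}-\frac K{3n}\ge\frac{2K}n .$$
Because $L_u$ is null,
$$\mathbb E\Big[\frac{u_k}{\lambda_k}\big(b(\omega)-1\big)\Big]=\mathbb E_{L_u}b-1=0 .$$
By Lemma 2, the process $\Psi_t+2K(t-1)/n$, stopped when the algorithm stops, is a nonnegative supermartingale. The maximal inequality shows that it stays below $20K\log(2K)$ with probability at least $0.95$.

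On that event, the algorithm stops after at most $10n\log(2K)$ fresh samples, and $\|M\|_1\le2+40\log(2K)$. List $k$ has length at most $2(nM_k+1)$. As $K\le n$, the total number of queries is at most
$$90n\log(2K)+6n\le100n\log(4S).$$
The budget is therefore respected. The overall success probability is at least $0.95-e^{-10S}\ge0.94$.

**Part 3.** Draw $z$ with probability $|\hat\gamma_z|/\|\hat\gamma\|_1$, query a label at $(x,z)$, and record $\|\hat\gamma\|_1\operatorname{sign}(\hat\gamma_z)Y$. Let $\hat f(x)$ be the average of $m$ independent records.

Its conditional mean is $\sum_z\hat\gamma_z\theta_z=\int h\,dP_{\hat\gamma}$. On the event of Part 2, this is within $4R\rho$ of $f(x)$. Its variance is at most $25R^2/m$. By Chebyshev's inequality, it deviates from its mean by more than $25R/\sqrt m$ with probability at most $0.04$. ∎

### A.4 Proof of Theorem 2

Reserve $T$ training samples from each of $P$ and $P'$, and put $m=\lfloor20T/S\rfloor$. Given a block of $m$ further samples, define a random score $\psi\in\{0,1\}$ as follows.

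Choose $z\in[S]$ uniformly and run the procedure. Answer target queries from the training sample of $P$, queries to $z$ from the block, and all other queries from the training sample of $P'$. Set $\psi=1$ if $z$ is queried more than $m$ times or if $\hat\gamma_z>1/2$.

Suppose $d_{\mathcal H}(P,P')>2\rho$.

- If the block comes from $P$, Assumption 1 holds and $d_{\mathcal H}(P_{\hat\gamma},Q)=|1-\hat\gamma_z|\,d_{\mathcal H}(P,P')$. Hence $\mathbb E\psi\ge0.9$.
- If the block comes from $P'$, the untruncated run is independent of $z$. At most five coordinates of $\hat\gamma$ exceed $1/2$. Hence $\mathbb E\psi\le1/20+5/S\le0.3$.

Now take $S$ blocks from each law. Score them with the same training samples and independent internal randomness. Let $\Delta$ be the mean score of the $P$-blocks minus that of the $P'$-blocks, and reject if $\Delta\ge0.1$. This uses at most $T+Sm\le21T$ samples from each law.

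Under the alternative, $\mathbb E\Delta\ge0.6$ and $\Delta\le1$, so the rejection probability is at least $5/9$. If $P=P'$, then conditionally on the training samples, $\Delta$ averages $S$ independent centered variables in $[-1,1]$. Hoeffding's inequality bounds the rejection probability by $e^{-S/200}$. ∎

### A.5 Proof of the upper bound in Theorem 3

**The test.** For $h\in\mathcal H$, let $h_j$ be its piecewise Taylor polynomial of degree $\ell$ on the dyadic cubes of side $2^{-j}$, and put $h_{-1}=0$. Then $\|h-h_j\|_\infty=O(2^{-j\alpha})$.

On each level-$j$ cube, expand $h_j-h_{j-1}$ in the rescaled tensor Bernstein basis of degree $\ell$. By equivalence of norms, its coefficients are $O(2^{-j\alpha})$. These basis functions are nonnegative and sum to one. They therefore define a random map from $\mathcal W$ to an alphabet of size $d_j=(\ell+1)^D2^{jD}$.

Let $\mathrm{TV}_j$ be the distance between the images of $P$ and $P'$ under this map. For a constant $C$ and every $J$,
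$$d_{\mathcal H}(P,P')\le C2^{-J\alpha}+C\sum_{j=0}^J2^{-j\alpha}\,\mathrm{TV}_j .$$
Choose the least $J$ with $C2^{-J\alpha}\le\rho/2$. If $d_{\mathcal H}(P,P')>\rho$, then some level has
$$\mathrm{TV}_j>\delta_j:=\frac{\rho\,2^{j\alpha}}{2C(J+1)}.$$

At every level with $\delta_j<1$, apply Fact 1 with exponent $s'=s+\log(J+1)$. Use the same samples for all levels, and reject if any level rejects. Both errors are at most $e^{-s}$.

Each term in Fact 1 is geometric in $j$, so it is largest at $j=0$ or $j=J$. We have $d_J=O(\rho^{-D/\alpha})$, $\delta_J\ge1/(J+1)$ and $\sqrt{s'd}\le s'+s'^{1/3}d^{2/3}$. Thus an $(n,s,\rho)$-test exists once
$$n\ge C'(J+1)^2\big(s'\rho^{-2}+s'^{1/3}\rho^{-2D/(3\alpha)}\big).$$

**The learner.** Take $\rho=\varepsilon/(16R)$ and $s=100\Lambda$. The last condition holds for some $n=\tilde O(Sa^2+S^{1/3}a^{2D/(3\alpha)})$. Theorem 1, with $O(a^2)$ labels, then estimates $f(x)$ within $\varepsilon/2$ with probability at least $0.9$.

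Choose a grid of $N=O(\varepsilon^{-p/\beta})$ points such that $f$ differs by at most $\varepsilon/2$ between any point and its nearest grid point. At each grid point, take the median of $O(\log(2N))$ independent runs, counting a failed run as zero. Extend by nearest neighbors. Hoeffding's inequality and a union bound show that this learner is $\varepsilon$-accurate. ∎

### A.6 Proof of the lower bounds in Theorem 3

We first treat one covariate value.

**Available bridges.** Choose a point $w_0$ and $2d$ points $w_{\xi,j}$, with $\xi=\pm$ and $j\in[d]$. Place the latter at mutual distance $\Omega(d^{-1/D})$ and at constant distance from $w_0$. Sums of disjoint smooth bumps show that, for some $c_1>0$, every assignment with
$$|h(w_0)|\le c_1,\qquad|h(w_{\xi,j})|\le c_1d^{-\alpha/D}$$
is realized by a member of $\mathcal H$.

Put $\tau=1/(R+1)$ and $\eta=4\varepsilon\tau\le4/a$. We use parameters satisfying
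$$4\varepsilon\le c_1,\qquad 8\eta/\delta\le c_1d^{-\alpha/D}.\tag{4}$$

**The instances.** Let $P,P'$ be laws on $[d]$ with $\mathrm{TV}(P,P')\ge\delta$. Write $\langle P,P'\rangle$ for the equal mixture of $P$ placed on the points $w_{+,j}$ and $P'$ placed on the points $w_{-,j}$. Let $I_0$ be the point mass at $w_0$.

Form two fixed groups of $S_0=\lfloor(S-1)/2\rfloor$ sources, and call the remaining sources *blank*. Labels are $\pm1$ and independent of the proxy.

| Environment | Proxy law | Label mean |
|---|---|---|
| Blank | $\langle P,P\rangle$ | $0$ |
| Group $+$ | $(1-\tau)\langle P',P\rangle+\tau I_0$ | $\eta$ |
| Group $-$ | $(1-\tau)\langle P,P'\rangle+\tau I_0$ | $-\eta$ |

Choose one member of a group $\xi$ as the *key*. Change its proxy law to $(1-\tau)\langle P,P\rangle+\tau I_0$, and keep its label mean. The target has label mean $2\xi\varepsilon$ and proxy law
$$Q=\tfrac12\langle P,P\rangle+\tfrac12I_0=\tfrac1{2\tau}P_{\rm key}-\big(\tfrac1{2\tau}-1\big)P_{\rm blank}.$$
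These weights have $\ell_1$ norm $R$, so Assumption 1 holds.

For Assumption 2, take $\xi=+$, as the other case is symmetric. Choose $B\subseteq[d]$ with $P'(B)-P(B)\ge\delta$, and set
$$h(w_0)=\frac\eta\tau,\qquad h(w_{+,j})=0,\qquad h(w_{-,j})=-\frac{4\eta\,\big(1_B(j)-P(B)\big)}{(1-\tau)\big(P'(B)-P(B)\big)}.$$
Substitution gives every source and target label mean. By (4), these values extend to some $h\in\mathcal H$.

These instances are latent shift models in which $U$ consists of the label and a mixture component. The four components $\langle P,P\rangle$, $\langle P',P\rangle$, $\langle P,P'\rangle$ and $I_0$ are linearly independent and define the LECs. The source weight matrix has rank four, so the rank condition holds.

**Proxy queries.** Suppose a learner with budget $T$ finds $\xi$ with probability at least $3/4$ on all these instances. Source label laws are the same in every instance, so they can be simulated.

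Given a likelihood-free testing problem, choose $z$ uniformly from the two groups. Simulate the target and the table, using $P''$ in place of $P'$ at source $z$. Put $m=\lfloor10T/S_0\rfloor$. Output one if $z$ receives more than $m$ proxy queries or if the learner names its group.

- If $P''=P$, then $z$ is the key. The output is one with probability at least $0.75$.
- If $P''=P'$, the untruncated run is independent of $z$. The output is one with probability at most $\frac12+\frac{T}{2S_0(m+1)}\le0.55$.

A constant number of independent repetitions solves the testing problem. It uses $O(T)$ samples from each of $P,P'$ and $O(T/S)$ samples from $P''$.

For small $\varepsilon_0$, condition (4) permits two choices:

- Take $\delta=\delta_0$ and $d=\Theta(a^{D/\alpha})$. Fact 2 gives $T^3/S=\Omega(d^2)$, so $T=\Omega(S^{1/3}a^{2D/(3\alpha)})$.
- Take $d=2$ and $\delta=\Theta(1/a)$. Distinguishing Bernoulli means $1/2$ and $1/2+\delta$ takes $\Omega(\delta^{-2})$ samples, so $T=\Omega(Sa^2)$.

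**Labels.** Give every non-blank source the proxy law of the key and label mean $\xi\eta$. A bridge equal to $\xi\eta/\tau$ at $w_0$ and zero at the other support points gives $f=2\xi\varepsilon$. Proxies carry no information about $\xi$. Each label contributes $O(\eta^2)$ to the Kullback–Leibler divergence between the two cases. Success probability $3/4$ therefore requires $\Omega(a^2)$ labels.

**All covariate values.** For either resource, let $T_0$ be a budget below the bound just proved. The other resource can be simulated, so there are finitely many deterministic strategies with this budget. The minimax theorem gives a prior on instances under which each of them finds $\xi$ with probability less than $0.8$.

Divide $[0,1]^p$ into $N=\Theta(\varepsilon^{-p/\beta})$ cubes, and draw an independent instance from this prior for each cube. Keep the proxy laws constant within a cube. Multiply its label means and bridge by a tent function equal to one at the center and zero on the boundary. If the side length is a sufficiently large multiple of $\varepsilon^{1/\beta}$, then $f$ satisfies the Hölder condition. A query anywhere in a cube can be simulated by one query at its center.

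An $\varepsilon$-accurate learner finds all the signs with probability at least $0.9$. If its budget is $T$, some cube receives at most $T/N$ queries in expectation. Simulate the other cubes, and truncate the queries to this cube at $10T/N$. By Markov's inequality, the resulting strategy succeeds with probability at least $0.8$. Hence $T>NT_0/10$. ∎

### A.7 Proof of Theorem 4

The term $Sa^2$ follows from Theorem 3. For the other terms, take the cubes of Appendix A.6 and select one with $T'\le T/N$ proxy queries. In the other cubes, give all environments one fixed proxy law and label mean zero.

In the selected cube, two sources $z_+,z_-$ receive at most $2T'/S$ proxy queries each. Take $\delta=\delta_0$ and $d=\Theta(a^{D/\alpha})$ satisfying (4). Place the laws of a likelihood-free testing problem on the points $w_{+,j}$, and assign:

- to $z_+$, the law $(1-\tau)P+\tau I_0$ and label mean $\eta$;
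- to $z_-$, the law $(1-\tau)P'+\tau I_0$ and label mean $-\eta$;
- to every other source, the law $P''$ and label mean zero;
- to the target, the law $\frac12P''+\frac12I_0$.

Scale the label means by the tent function as before. If $P''=P$, Assumption 1 holds with $z_+$ as the key. The values
$$h(w_0)=\frac\eta\tau,\qquad h(w_{+,j})=-\frac{2\eta\,\big(1_B(j)-P(B)\big)}{(1-\tau)\big(P'(B)-P(B)\big)}$$
give a bridge in $\mathcal H$ with $f=2\varepsilon$ at the center. If $P''=P'$, the symmetric construction gives $f=-2\varepsilon$.

The sign of $\hat f$ at the center therefore solves the testing problem with $n\le2T'/S$ and $m\le T'$. Fact 2 gives
$$T'=\Omega\big(S\sqrt d+(Sd)^{2/3}\big).$$
Substituting $d=\Theta(a^{D/\alpha})$ and $T\ge NT'$ completes the proof. ∎
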